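# Strategy-Proof Majority Rule in Multi-Asset Automated Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each liquidity provider values a pool's reserves by her own preferred trading function. On the weighted-product family her loss is then a Kullback–Leibler divergence, and truthful voting is possible with any number $n$ of assets. For an odd number $m\ge3$ of providers, we find every rule that is continuous, anonymous, strategy-proof, and adopts any pool on which a majority agrees. The basic rule places the assets at distinct points $a_i$ of a line, replaces each report $\beta$ by the $n-1$ roots of $\sum_i\beta_i/(t-a_i)$, and takes the median of each root. All other such rules nest this construction along a tree, so the rules correspond one-to-one to the real points of the moduli space $\overline{\mathcal M}_{0,n+1}$. For $n\ge3$, the same axioms are inconsistent on every other weighted constant-elasticity family. The classification also applies to opinion pools judged by the logarithmic score.

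## 1 Introduction

### 1.1 The Question

Can the liquidity providers (LPs) of an automated market maker choose its trading function by vote? Feys (2026) shows that medians work for two assets. For weighted-product pools with three or more assets, he shows that an Arrovian list of axioms forces a geometric mean, which LPs can manipulate. The decisive axiom requires each pair of assets to be priced from opinions about that pair alone.

A designer may be willing to give up that axiom. She then needs to know whether a truthful vote is possible at all, on which families of pools, and in which ways. Feys also leaves open how LP preferences should be derived from what a share is worth. His model uses the Aitchison distance between weight vectors as a proxy.

We take an LP's preferred trading function to be her utility for inventory, and we let her apply it to her share of the reserves. No independence axiom is imposed. We ask for all continuous, anonymous, strategy-proof rules under which a majority that agrees on a pool gets it.

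### 1.2 Contributions

Throughout, the number of LPs is odd and at least three.

The main result is a complete classification on the weighted-product family (Theorem 4.1). Fix reals $a_1<\dots<a_n$. A weight vector $\beta$ is determined by the roots of

$$\sum_{i=1}^n\frac{\beta_i}{t-a_i}=0,$$

one in each gap between consecutive $a_i$. Taking the median of the LPs' roots, gap by gap, is strategy-proof. The construction can be nested, by applying it first to groups of assets and then within each group. We prove that there are no other rules. Strategy-proofness thus produces its own form of independence, in coordinates that are not pairwise exchange rates.

The second result shows that the weighted-product family is exceptional. With $n\ge3$, no rule satisfies the axioms on any other weighted constant-elasticity family (Theorem 5.1).

Both results rest on a statement valid for every smooth, nondegenerate proper scoring rule (Proposition 4.2). A rule satisfying the axioms forces the simplex to carry a web of flat hyperplanes that meet at right angles in the metric of the score. We then determine these webs.

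### 1.3 Scope

Our preferences differ from those of Feys, so the results do not contradict his impossibility for market makers. The classification assumes continuity, equal voting power, an odd electorate and the majority principle. The rules themselves extend to unequal deposits and even electorates, but we do not classify the rules in those settings. Section 6 records what the axioms cost: symmetry among assets when $n\ge3$, and Pareto efficiency when $n\ge4$.

### 1.4 Related Literature

Moulin (1980) characterizes strategy-proof voting on a line. Border and Jordan (1983) and Nehring and Puppe (2007) obtain medians on preference domains that come with coordinates or a betweenness relation. Our domain has one preference per peak, and the coordinates must be found.

The closest results concern Euclidean preferences. Kim and Roush (1984) and Peters, van der Stel and Storcken (1993) treat the plane. Jia (2026) shows in every dimension that anonymous, unanimous, translation-equivariant, strategy-proof rules with bounded individual influence are coordinatewise order statistics. Our Lemma 4.4 is a three-voter variant of that theorem. We prove it because we have symmetry between only two of the voters. It serves here as an infinitesimal model, since our rules are not assumed to have any translation symmetry.

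On the simplex, truthful rules are known for $\ell_1$ losses (Freeman et al., 2021) and Leontief utilities (Brandt et al., 2024). Chambers, Echenique and Hayashi (2024) study belief aggregation followed by portfolio choice, which is formally our model when relative risk aversion is constant. They ask whether an attractive strategy-proof rule exists, and cite Zhou (1991) as a reason to expect one only with two states. Zhou's theorem needs a larger preference domain. Our rules answer their question positively for logarithmic utility.

The root coordinates are classical. Under $\beta_i=x_i^2$ they are the elliptic coordinates on the sphere and their degenerations. Kalnins and Miller (1986) classified these as the separable coordinate systems, and Schöbel and Veselov (2015) identified their moduli space. To our knowledge, their role in strategy-proof voting is new. The proof also uses menus in the manner of Barberà and Peleg (1990), and arguments of Vlasov, Fort and Bony that are credited where they occur.

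### 1.5 Outline

Sections 2 and 3 give the model and the axioms. Section 4 proves the classification and Section 5 the impossibility. Sections 6 and 7 draw consequences for protocol design and opinion pooling. Section 8 lists open questions.

## 2 Setup

Let $A=\{1,\dots,n\}$ be the set of assets, with $n\ge2$. Write $\Delta$ for the open probability simplex and $T=\{u\in\mathbb R^n:\sum_iu_i=0\}$ for its tangent space. Products, powers and logarithms of vectors are componentwise. A dot denotes the standard inner product.

### 2.1 Trading Functions and Preferences

Fix an exponent $\gamma<1$ and put $r=1/(1-\gamma)>0$. The family $\mathcal F_\gamma$ consists of the trading functions

$$f_\alpha(I)=\Big(\sum_i\alpha_iI_i^\gamma\Big)^{1/\gamma}\quad(\gamma\ne0),\qquad f_\alpha(I)=\prod_iI_i^{\alpha_i}\quad(\gamma=0),$$

with $\alpha\in\Delta$. Thus $\mathcal F_0$ is the weighted-product family. In each family the exponent is fixed and the vote concerns the weights.

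Market prices and the pool's capital are given, and we choose units in which all of them equal one. A pool $f_\alpha$ that quotes the market prices holds

$$I(\alpha)=\alpha^r\Big/\sum_i\alpha_i^r,$$

which maximizes $f_\alpha$ on the budget set. An LP with *peak* $\beta$ ranks pools by $f_\beta(I(\alpha))$.

This ranking is also an exit value. Suppose that she withdraws her share and places those assets in a pool of her own design. What remains after arbitrage is proportional to $f_\beta(I(\alpha))$. On $\mathcal F_0$ she keeps the fraction

$$\prod_i(\alpha_i/\beta_i)^{\beta_i}=e^{-\mathrm{KL}(\beta\Vert\alpha)}$$

of her capital, whatever the prices are.

### 2.2 Scores, Walls and Webs

A *score* is a map $S=\nabla G$, where $G:\mathbb R^n_{>0}\to\mathbb R$ is smooth and $1$-homogeneous and

$$\langle u,v\rangle_z:=u\cdot\nabla^2G(z)\,v$$

is positive definite on $T$ for each $z\in\Delta$. The loss of outcome $z$ for peak $p$ is the Bregman divergence $D(p,z)=G(p)-p\cdot S(z)$.

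On each compact subset of $\Delta$, the loss is at least a positive constant times $|p-z|^2$. Taylor's formula and the identity $\nabla^2G(z)z=0$ give, for $a,b,u\in T$,

$$D(z+\varepsilon a,z+\varepsilon b)=\tfrac12\varepsilon^2|a-b|_z^2+O(\varepsilon^3),\tag{1}$$

$$\frac{d}{d\varepsilon}D(p,z+\varepsilon u)\Big|_{\varepsilon=0}=-\langle p-z,u\rangle_z.\tag{2}$$

The preferences of Section 2.1 come from scores. For $\gamma=0$, take $G(p)=\sum_ip_i\log(p_i/\sum_jp_j)$, so that $S(\alpha)=\log\alpha$ and $D=\mathrm{KL}$. For $\gamma\ne0$, take $G(p)=\|p\|_r/\gamma$ with $\|p\|_r=(\sum_ip_i^r)^{1/r}$, so that $S(\alpha)=I(\alpha)^\gamma/\gamma$. In both cases $\nabla^2G(z)$ is a positive multiple of

$$\operatorname{diag}(z^{r-2})-\frac{z^{r-1}(z^{r-1})^\top}{\sum_iz_i^r}.\tag{3}$$

A *wall* is a set $\{p\in\Delta:c\cdot p=0\}$, where the *covector* $c$ has entries of both signs. Every hyperplane section of $\Delta$ is a wall. If $z$ lies on the wall, the matrix (3) sends $z^{2-r}c$ to $c$. Hence the normal line to the wall at $z$ is

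$$\Delta\cap\operatorname{span}(z,\ z^{2-r}c).\tag{4}$$

In particular, on $\mathcal F_0$ two walls through $z$ are orthogonal there exactly when

$$\sum_iz_ic_ic_i'=0.\tag{5}$$

**Definition 2.1.** A *frame* at $z$ is a set of $n-1$ walls through $z$ that are pairwise orthogonal for $\langle\cdot,\cdot\rangle_z$. A *web* is a continuous assignment of a frame $E(z)$ to each $z\in\Delta$, such that every wall of $E(z)$ belongs to $E(z')$ for all points $z'$ on that wall.

A frame $E$ divides $T$ into $2^{n-1}$ closed orthants. We write $R(E)$ for the set of triples in $T^3$ whose coordinatewise median, in the axes of $E$, is zero.

### 2.3 Root Coordinates

**Definition 2.2.** A *labeled tree* is a rooted tree whose leaves are the assets, in which each internal node has at least two children and these children carry distinct real labels. Two labeled trees are *equivalent* if they differ by an invertible affine change of the labels at each internal node.

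Identify a node with the set $B$ of assets below it, and put $p(B)=\sum_{i\in B}p_i$. If $B$ has children $B_1,\dots,B_s$ with labels $a_1<\dots<a_s$, set

$$W_B(p,t)=\sum_{j=1}^s\frac{p(B_j)}{t-a_j}.$$

On each gap $(a_j,a_{j+1})$, this function decreases strictly from $+\infty$ to $-\infty$, so it has one root there. These are all its roots. The tree has $n-1$ gaps in total. We call the corresponding roots $t_1(p),\dots,t_{n-1}(p)$ the *root coordinates* of $p$.

**Lemma 2.3.** *Fix a labeled tree and use the score of $\mathcal F_0$.*

*(a) The root coordinates form a homeomorphism from $\Delta$ onto the product of the gaps.*

*(b) Their level sets are walls, and these walls form a web.*

*(c) Up to a term depending only on $\beta$, the utility $\beta\cdot\log\alpha$ equals $\sum_k\Phi_k(\beta,t_k(\alpha))$, where $\Phi_k(\beta,\cdot)$ is strictly concave with its maximum at $t_k(\beta)$.*

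*Proof.* (a) Choose one point $\tau_k$ in each gap of a node $B$. Partial fractions give

$$\frac{\prod_k(t-\tau_k)}{\prod_j(t-a_j)}=\sum_j\frac{\pi_j}{t-a_j},\qquad\pi_j=\frac{\prod_k(a_j-\tau_k)}{\prod_{i\ne j}(a_j-a_i)}.\tag{6}$$

The $\pi_j$ are positive by interlacing, and letting $t\to\infty$ shows that they sum to one. So $W_B(p,\cdot)$ has the roots $\tau_k$ exactly when $p(B_j)/p(B)=\pi_j$ for all $j$. These ratios, over all nodes, determine $p$ and can be chosen freely. Both directions are continuous.

(b) A level set is given by $W_B(p,\tau)=0$. Its covector is $1/(\tau-a_j)$ on $B_j$ and zero outside $B$. Take the covectors $c,c'$ of two different coordinates at a point $p$. If they belong to the same node, then $cc'=(c-c')/(\tau'-\tau)$. Otherwise their supports are disjoint, or one is constant on the support of the other. In each case $cc'$ is a linear combination of $c$ and $c'$, so (5) holds at $p$.

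(c) We have $\beta\cdot\log\alpha=\sum_B\sum_j\beta(B_j)\log\big(\alpha(B_j)/\alpha(B)\big)$. By (6), each root $\tau$ of $W_B(\alpha,\cdot)$ contributes $\sum_j\beta(B_j)\log|\tau-a_j|$, and the remaining terms do not involve $\alpha$. The derivative of this contribution is $W_B(\beta,\tau)$. ∎

Equivalence classes of labeled trees are the standard description of $\overline{\mathcal M}_{0,n+1}(\mathbb R)$, the real moduli space of stable rational curves with $n+1$ marked points. Each internal node is a projective line. Its children sit at their labels, and its parent, or the extra marked point, sits at infinity. The proofs do not use this identification.

## 3 Axioms

There are $m=2q+1$ LPs, with $q\ge1$. A *rule* is a map $M:\Delta^m\to\Delta$. It is *admissible* if it has the following four properties.

- **(MP) Majority Principle.** If at least $q+1$ LPs report $\beta$, the outcome is $\beta$.
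- **(A) Anonymity.** Permuting the reports does not change the outcome.
- **(C) Continuity.** The map $M$ is continuous.
- **(SP) Strategy-Proofness.** For every profile, every LP $\ell$ and every misreport $\beta_\ell'$,
$$D\big(\beta_\ell,M(\beta_\ell,\beta_{-\ell})\big)\le D\big(\beta_\ell,M(\beta'_\ell,\beta_{-\ell})\big).$$

## 4 Characterization: The Root Medians

The *root median* of a labeled tree is the rule defined by

$$t_k\big(M(\beta_1,\dots,\beta_m)\big)=\operatorname{median}\big(t_k(\beta_1),\dots,t_k(\beta_m)\big),\qquad k=1,\dots,n-1.$$

**Theorem 4.1 (Characterization on $\mathcal F_0$).** *Let $n\ge2$, let $m\ge3$ be odd, and let preferences be as in Section 2.1. A rule on the weighted-product family is admissible if and only if it is the root median of a labeled tree. The tree is unique up to equivalence.*

Given an admissible rule $M$, group the LPs into three blocs:

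$$h(x,y,w):=M(\underbrace{x,\dots,x}_{q},\underbrace{y,\dots,y}_{q},w).$$

The map $h$ is continuous and symmetric in $x$ and $y$. If two of its arguments agree, it returns their common value. It is also strategy-proof in each argument: change the reports of a bloc one LP at a time, and apply (SP) with the bloc's common peak at each step.

For $u\in T^3$, write $z+u=(z+u_1,z+u_2,z+u_3)$.

**Proposition 4.2 (Admissible Rules Produce Webs).** *Fix any score, and let $M$ be admissible. There is a web $E$ such that $h(z+u)=z$ whenever $u\in R(E(z))$ and $z+u\in\Delta^3$.*

Sections 4.1–4.4 prove the proposition. Section 4.5 determines the webs of $\mathcal F_0$, Section 4.6 passes from $h$ back to $M$, and Section 4.7 proves the converse and uniqueness.

### 4.1 Menus

The following lemma applies to $M$ and to $h$ when all arguments but one are fixed.

**Lemma 4.3.** *Let $g:\Delta\to\Delta$ be continuous, with $D(p,g(p))\le D(p,g(p'))$ for all $p,p'$. Call $K=g(\Delta)$ its menu.*

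*(a) The point $g(p)$ is the unique best point of $K$ for $p$, and $K$ is the set of fixed points of $g$. The function $U(p)=p\cdot S(g(p))$ is $C^1$ on $\Delta$, with derivative $u\mapsto u\cdot S(g(p))$.*

*(b) For $z\in K$, the set $g^{-1}(z)$ is the intersection of $\Delta$ with a closed convex cone with apex $z$.*

*(c) For each compact $Q\subset\Delta$ there is an $L$, independent of $g$, such that $|g(p)-g(p')|\le L|p-p'|$ whenever these four points lie in $Q$.*

*Proof.* (a) The function $U(p)=\max_{v\in K}p\cdot S(v)$ is convex and has the continuous subgradient $S(g(p))$, so it is $C^1$. Two maximizers $v,v'$ give the same value and the same derivative. Hence $S(v)=S(v')$, and so $v=v'$. A point of $K$ is its own best point, which gives the statement about fixed points.

(b) By (a), the set $g^{-1}(z)$ is defined by the linear inequalities $p\cdot S(z)\ge p\cdot S(v)$ for $v\in K$. It is therefore convex and closed in $\Delta$, and it contains $z$. To see that it contains whole rays, we use the fixed-point argument of Vlasov (1961).

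Let $g(p)=z\ne p$, so that $p\notin K$. Take a closed ball in $\Delta$ with center $p$ and radius $\rho$. By Brouwer's theorem, the map

$$x\mapsto p+\rho\,\frac{p-g(x)}{|p-g(x)|}$$

has a fixed point $x$ in the ball. Then $p$ lies between $g(x)$ and $x$, so convexity gives $g(x)=g(p)=z$. Thus $g^{-1}(z)$ extends beyond $p$ along the ray from $z$. By closedness it contains all of that ray inside $\Delta$.

(c) Put $z=g(p)$ and $z'=g(p')$. For some $s>0$ depending only on $Q$, the points $p+s(p-z)$ and $p'+s(p'-z')$ lie in $\Delta$. By (b), their outcomes are $z$ and $z'$. Adding their two incentive inequalities gives

$$s\,(z-z')\cdot\big(S(z)-S(z')\big)\le(1+s)\,(p-p')\cdot\big(S(z)-S(z')\big).$$

The left side is $s\big(D(z,z')+D(z',z)\big)$, which is at least a positive constant times $|z-z'|^2$. The right side is at most a constant times $|p-p'||z-z'|$. ∎

### 4.2 The Flat Case

Call a map $P$ of a Euclidean space a *projection* if $\langle x-Px,Py-Px\rangle\le0$ for all $x,y$. These are exactly the nearest-point maps $P_C$ of closed convex sets $C$. They are $1$-Lipschitz, and pointwise limits of projections are projections.

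A closed convex cone $C$ is *self-dual* if it equals $C^*=\{u:\langle u,v\rangle\ge0\text{ for all }v\in C\}$. If one self-dual cone contains another, the two are equal.

**Lemma 4.4.** *Let $V$ be a Euclidean space of dimension $d$. Let $\varphi:V^3\to V$ be positively homogeneous, translation-equivariant and symmetric in its first two arguments. Suppose that it is a projection in each argument, and that it returns the common value whenever two arguments agree. Then $\varphi$ is the coordinatewise median in some orthonormal basis.*

*Proof.* Let $K(u)$ be the range of $\varphi(u,0,\cdot)$. It is closed and convex, and it contains $0$ and $u$. It is bounded, because $|\varphi(u,0,w)|=|\varphi(u,0,w)-\varphi(0,0,w)|\le|u|$.

*Step 1: sending the third voter to infinity.* Call $\xi\in V$ *generic* if $\langle\xi,\cdot\rangle$ has a unique maximizer on $K(u)$ for every $u$ in a fixed countable dense set. Almost every $\xi$ is generic, because support functions are differentiable almost everywhere.

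For any $a\in V$, every limit point of $\varphi(u,0,s\xi+a)$ as $s\to\infty$ maximizes $\langle\xi,\cdot\rangle$ on $K(u)$. So for generic $\xi$ the limit exists and is independent of $a$. This holds first for $u$ in the dense set, and then for all $u$ by the Lipschitz bound.

As a function of $u$, the limit is a positively homogeneous projection. It is therefore the projection onto a closed convex cone $C_\xi$. The identity $\varphi(u,0,s\xi)=u+\varphi(-u,0,s\xi-u)$ gives

$$P_{C_\xi}(u)=u+P_{C_\xi}(-u).\tag{7}$$

Hence $u\in C_\xi$ if and only if $P_{C_\xi}(-u)=0$, that is, if and only if $u\in C_\xi^*$. So $C_\xi$ is self-dual. Let $\mathcal C$ be the set of these cones. For all $C\in\mathcal C$ and $u\in V$,

$$\langle\xi,P_{C_\xi}u\rangle=\max_{v\in K(u)}\langle\xi,v\rangle\ge\langle\xi,P_Cu\rangle.\tag{8}$$

*Step 2: the cones tile $V$.* Since $\xi\in K(\xi)$, formula (8) gives $\langle\xi,P_{C_\xi}\xi\rangle\ge|\xi|^2$, so $\xi\in C_\xi$.

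Suppose that a generic $\xi$ is interior to some $C\in\mathcal C$. For $u\in C_\xi$, formulas (7) and (8) give $\langle\xi,P_C(-u)\rangle\le0$. As $\xi$ is interior to $C^*$, this forces $P_C(-u)=0$, so $u\in C$. Thus $C_\xi=C$. It follows that the members of $\mathcal C$ have disjoint interiors and dense union.

There are only finitely many. To see this, let $b$ be the point of least norm in the convex hull of the unit vectors of $C$. These vectors have nonnegative pairwise inner products, so Carathéodory's theorem gives $1/(d+1)\le|b|^2\le1$. Also $\langle b,v\rangle\ge|b|^2$ for every unit $v\in C$. So $C^*=C$ contains the ball of radius $1/(d+1)$ about $b$, and a volume count applies.

The cones therefore cover $V$. Each is polyhedral, being the intersection of half-spaces that separate it from the others. By continuity,

$$\max_{v\in K(u)}\langle\xi,v\rangle=\langle\xi,P_Cu\rangle\qquad\text{for all }C\in\mathcal C,\ \xi\in C.\tag{9}$$

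*Step 3: the cones are orthants.* Let $e$ be the inner unit normal of a facet of $C\in\mathcal C$. Some other $C'\in\mathcal C$ meets this facet in dimension $d-1$ and lies on the opposite side. By self-duality, $e\in C$ and $-e\in C'$.

Applying (9) to the vectors $\xi\in C\cap C'$ shows that $P_C-P_{C'}$ takes values in $\mathbb Re$. This map is the gradient of $\frac12(|P_Cu|^2-|P_{C'}u|^2)$, so it depends only on $\langle e,u\rangle$. Evaluating it on $\mathbb Re$ gives

$$P_Cu-P_{C'}u=|\langle e,u\rangle|\,e.$$

For $u\in C$, the vector $\bar u=u-\langle e,u\rangle e$ thus equals $P_{C'}u$ and lies in $C'$. The same formula at $\bar u$ shows that $\bar u\in C$. Consequently $C=\mathbb R_{\ge0}e\oplus(C\cap e^\perp)$. Moreover $C'$ contains the reflection of $C$ in $e^\perp$, and so equals it.

This holds for every facet, so the facet normals of $C$ are pairwise orthogonal. Being self-dual, $C$ is an orthant. Repeated reflection shows that $\mathcal C$ consists of all orthants of the same basis.

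By (9), the support function of $K(u)$ is $\sum_k\max(\xi_ku_k,0)$. So $K(u)$ is the coordinate box with corners $0$ and $u$, and projection onto it is the coordinatewise median. ∎

### 4.3 Frames at Typical Points

Let $R_z$ be the set of $u\in T^3$ with $h(z+\varepsilon u)=z$ for all small $\varepsilon>0$. By Lemma 4.3(b), this set is preserved when any one component is multiplied by a nonnegative number, and

$$h(z+u)=z\iff u\in R_z\qquad\text{whenever }z+u\in\Delta^3.\tag{10}$$

By (10) and continuity, the graph $\{(z,u):u\in R_z\}$ is closed in $\Delta\times T^3$.

**Lemma 4.5.** *There are a dense set $\Gamma\subset\Delta$ and frames $E(z)$, depending continuously on $z\in\Gamma$, such that $R_z=R(E(z))$ for all $z\in\Gamma$.*

*Proof.* We use generic continuity, as in Fort (1951). For each $u$, the function $z\mapsto\operatorname{dist}(u,R_z)$ is lower semicontinuous, and hence continuous at the points of a dense $G_\delta$ set. Intersect these sets over a countable dense set of $u$, and call the result $\Gamma$. If $z\in\Gamma$, $u\in R_z$ and $z_j\to z$, then there are $u^j\in R_{z_j}$ with $u^j\to u$.

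Fix $z\in\Gamma$. By Lemma 4.3(c), $h$ is Lipschitz near $(z,z,z)$. So along some sequence $\varepsilon_j\to0$, the maps $x\mapsto(h(z+\varepsilon_jx)-z)/\varepsilon_j$ converge locally uniformly to a map $\varphi:T^3\to T$. We claim that

$$\varphi(x)=v\iff(x_1-v,x_2-v,x_3-v)\in R_z.\tag{11}$$

The forward implication follows from (10) and closedness of the graph. For the converse, put $z_j=z+\varepsilon_jv$, and choose $u^j\in R_{z_j}$ converging to the triple in (11). Then $h(z_j+\varepsilon_ju^j)=z_j$ for large $j$, and the limit gives $\varphi(x)=v$.

By (11), $\varphi$ is positively homogeneous and translation-equivariant. It inherits symmetry and the majority property from $h$. By (1), it is strategy-proof for the norm $|\cdot|_z$.

Let $v=\varphi(x)$, and let $v'$ be the outcome after a change in the $\ell$th argument. By (11), replacing $x_\ell$ with $v+s(x_\ell-v)$ leaves the outcome at $v$ for every $s>0$. Strategy-proofness at this report reads $2s\langle x_\ell-v,v'-v\rangle_z\le|v'-v|_z^2$. Letting $s\to\infty$ shows that $\varphi$ is a projection in each argument. Lemma 4.4 and (11) now give $R_z=R(E(z))$ for a frame $E(z)$.

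Finally, let $z_j\to z$ within $\Gamma$, and let $E'$ be a limit point of the frames $E(z_j)$. Closedness of the graph gives $R(E')\subset R(E(z))$. The coordinatewise medians of the two frames then coincide as maps, so $E'=E(z)$. ∎

### 4.4 From Frames to a Web

Fix $w\in\Delta$, and write $y\preceq z$ if $h(z,y,w)=z$. This says that $z$ is on the menu of the first bloc when the others report $y$ and $w$.

**Lemma 4.6.** *Suppose that $y\preceq z$.*

*(a) Then $y\preceq x$ for every $x$ on the segment $[z,y]$.*

*(b) If $z$ is interior to the set $\{x:x\preceq o\}$, then $y\preceq o$.*

*Proof.* We adapt the invariance argument of Bony (1969). For any $o\in\Delta$, put

$$x_s=z+s(o-z),\qquad v_s=h(x_s,y,w),\qquad\psi(s)=D(x_s,v_s).$$

Then $\psi(s)=0$ if and only if $y\preceq x_s$. In particular $\psi(0)=0$. By Lemma 4.3(a),

$$(1-s)\psi'(s)=(o-x_s)\cdot\big(S(x_s)-S(v_s)\big)=\langle x_s-v_s,o-v_s\rangle_{v_s}+O(|x_s-v_s|^2).$$

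All these points lie in a compact subset of $\Delta$, so the error is at most a constant times $\psi(s)$. By Gronwall's inequality, if $\psi$ vanishes at the start of a closed subinterval of $[0,1)$ on which

$$\langle x_s-v_s,o-v_s\rangle_{v_s}\le0,\tag{12}$$

then it vanishes throughout that subinterval.

(a) Take $o=y$. If the second bloc moves to $y'=v_s+\varepsilon(y-v_s)$, the outcome stays at $v_s$ by Lemma 4.3(b). The first bloc could then obtain $y'$ by reporting it. So $D(x_s,v_s)\le D(x_s,y')$ for all small $\varepsilon>0$. By (2), inequality (12) holds for every $s$, and $\psi$ vanishes identically.

(b) Suppose first that $v_s\preceq o$. If the second bloc reports $v_s$, the outcome remains $v_s$. By (a), the first bloc's menu then contains the segment $[v_s,o]$. So (2) again gives (12).

Let $s_0$ be maximal such that $\psi=0$ on $[0,s_0]$, and suppose $s_0<1$. The set $\{x:x\preceq o\}$ is convex and contains $o$, so $v_{s_0}=x_{s_0}$ is interior to it. Then $v_s\preceq o$ for all $s$ near $s_0$, and $\psi$ vanishes beyond $s_0$. This contradiction gives $s_0=1$. ∎

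*Proof of Proposition 4.2.* Let $z,z'\in\Gamma$. Suppose that $O'$ is an orthant of $E(z')$, that $O$ is an orthant of $E(z)$, and that $w\in\Delta$, with

$$z\in z'+\operatorname{int}O',\qquad w\in z'-\operatorname{int}O',\qquad w\in z-O.$$

By Lemma 4.5 and (10), the set $\{y:y\preceq z'\}$ equals $(z'+O')\cap\Delta$, and the set $\{y:y\preceq z\}$ contains $(z+O)\cap\Delta$. Lemma 4.6(b) gives

$$(z+O)\cap\Delta\subset z'+O'.\tag{13}$$

Suitable $O'$, $w$ and $O$ exist whenever $z$ lies on no wall of $E(z')$.

*The frames extend continuously.* Let $z_j,z_j'\in\Gamma$ both tend to a point $z\in\Delta$, with frames tending to $E$ and $E'$. By density and continuity on $\Gamma$, we may move each $z_j$ slightly so that it avoids the walls of $E(z_j')$. Passing to a subsequence in (13), we find an orthant of $E$ inside an orthant of $E'$. Both are self-dual for $\langle\cdot,\cdot\rangle_z$, so they are equal, and $E=E'$.

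Thus $E(\cdot)$ extends continuously to $\Delta$. Closedness of the graph gives $R(E(z))\subset R_z$ for every $z$.

*The walls persist.* Fix $z_0\in\Delta$. Near $z_0$, number and orient the walls continuously, and index the orthants $O_\sigma(z)$ by sign vectors $\sigma$. For each $\sigma$, choose $w_\sigma\in\Delta\cap(z_0-\operatorname{int}O_\sigma(z_0))$. On some open neighborhood $N$ of $z_0$, we have $w_\sigma\in z-\operatorname{int}O_\sigma(z)$ for all $z$ and $\sigma$. So, for $z\in N$,

$$z\in z_0+O_\sigma(z_0)\quad\Longrightarrow\quad(z+O_\sigma(z))\cap\Delta\subset z_0+O_\sigma(z_0).\tag{14}$$

For $z$ in the interior of the orthant, this follows from (13) by approximating $z$ and $z_0$ from $\Gamma$. The boundary case follows by continuity.

Now let $z\in N$ lie on the $k$th wall $H$ of $E(z_0)$. Then (14) applies to two sign vectors that differ only in entry $k$. Hence the common facet of the two corresponding orthants at $z$ lies, within $\Delta$, in $H$. So $H$ is the $k$th wall of $E(z)$.

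The set of points $z\in H$ with $H\in E(z)$ is therefore open in $H$. It is closed by continuity, and $H$ is connected, so it is all of $H$. ∎

### 4.5 Solving for the Web

**Lemma 4.7.** *Every web on $\mathcal F_0$ is the web of a labeled tree.*

*Proof.* Fix $z\in\Delta$. Regard the covectors of $E(z)$ as functions on $A$, and give $A$ the probability $z$. By (5), they form an orthogonal basis of the functions of mean zero.

*Step 1: pairs of covectors.* Let $c,c'$ be two of them. Their walls are orthogonal at every common point. So the linear form $p\mapsto p\cdot(cc')$ vanishes on an open subset of the subspace $\{p:c\cdot p=c'\cdot p=0\}$. Hence

$$cc'=\lambda c+\mu c'$$

for some reals $\lambda,\mu$. Up to exchanging $c$ and $c'$, there are three cases.

1. If $\lambda=\mu=0$, the supports are disjoint.
2. If $\lambda\ne0=\mu$, then $c'$ equals $\lambda$ on the support of $c$. That support is a proper subset of the support of $c'$, because $c'$ has mean zero.
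3. If $\lambda\mu\ne0$, the supports are equal, and on them $\lambda/c'+\mu/c=1$.

*Step 2: building the tree.* Call $B\subset A$, with $|B|\ge2$, *full* if the covectors supported in $B$ span the mean-zero functions supported in $B$. The set $A$ is full.

Let $B$ be full. Among the covectors supported in $B$, choose $c$ with maximal support $B'$. Each of the others has its support inside $B'$ or disjoint from it. So all of them are orthogonal to the mean-zero function $\mathbf 1_{B'}-\frac{z(B')}{z(B)}\mathbf 1_B$. This function must vanish, and $B'=B$.

Let the children of $B$ be the level sets $B_1,\dots,B_s$ of $c$ in $B$, and label $B_j$ by the value $a_j$ of $1/c$ on it. By Step 1, every covector supported in $B$ is of one of two kinds. Either it is a multiple of the function equal to $1/(\tau-a_j)$ on each $B_j$, for some $\tau$, or it is supported in a single child.

The mean-zero functions on $B$ split orthogonally into those constant on each child and those supported in the individual children. Each covector lies in one summand, so each summand is spanned by the covectors in it. There are therefore exactly $s-1$ covectors of the first kind. Having mean zero, they correspond to the $s-1$ roots of $W_B(z,\cdot)$. Also every child with at least two elements is full.

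Continuing recursively gives a labeled tree whose web agrees with $E$ at $z$.

*Step 3: agreement everywhere.* Suppose that the two webs agree at $p$, and that $p'$ differs from $p$ in one root coordinate. Then $p'$ lies on $n-2$ of the common walls through $p$. These belong to both frames at $p'$, and orthogonality determines the last wall. By Lemma 2.3(a), every point of $\Delta$ is reached from $z$ by such moves. ∎

### 4.6 From Three Blocs to All Profiles

Let $M$ be admissible on $\mathcal F_0$, and take the tree given by Proposition 4.2 and Lemma 4.7. If $z$ is the root median of $x,y,w$, then $(x-z,y-z,w-z)\in R(E(z))$. So $h$ is the root median of three reports.

Write $\operatorname{Box}(z,w)$ for the set of points each of whose root coordinates lies weakly between those of $z$ and $w$. We first note:

$$\text{if }q\text{ LPs report }z\text{ and another reports }w,\text{ the outcome lies in }\operatorname{Box}(z,w).\tag{15}$$

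Indeed, let the outcome be $v$. By Lemma 4.3(b), the remaining $q$ LPs can be moved to $v$, one at a time, without changing it. By anonymity, $v=h(v,z,w)$, which lies in the box.

Now take any profile, with outcome $z$. Suppose that $q+1$ of the reports, say $x_1,\dots,x_{q+1}$, lie strictly on the same side of $z$ in some root coordinate. Move the other $q$ reports to $z$, which leaves the outcome unchanged. The intersection of the boxes $\operatorname{Box}(z,x_\ell)$ is a box $\operatorname{Box}(z,b)$ with $b\ne z$. By Lemma 2.3(c), $b$ is the unique best point of this box for each $x_\ell$.

If the $q+1$ LPs all report $b$, the outcome is $b$ by (MP). Change their reports to $x_1,\dots,x_{q+1}$, one at a time. After each change the outcome lies in $\operatorname{Box}(z,b)$. This follows from (15), applied to a remaining report $b$ or, at the last step, to all the $x_\ell$. By (SP), the LP who has just changed her report weakly prefers the new outcome to $b$. So the outcome stays at $b$.

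The final profile has outcome $z$, which contradicts $b\ne z$. Hence no majority lies strictly on one side of the outcome in any root coordinate. That is, $M$ is the root median.

### 4.7 The Converse and Uniqueness

A root median is anonymous and satisfies (MP). It is continuous by Lemma 2.3(a). In each coordinate, a misreport can only leave the median in place or push it away from the LP's own root. By Lemma 2.3(c), no term of her utility increases. This proves (SP).

An affine change of labels moves the roots by the same affine map, so equivalent trees give the same rule. Conversely, the rule determines its walls. If $w$ lies on no wall through $z$, then $\{y:h(z,y,w)=z\}$ is the orthant at $z$ opposite to $w$, and these walls bound it.

The walls in turn determine the tree. The supports of their covectors are the internal nodes, and the reciprocal of a covector gives the labels at its node up to an affine map. This completes the proof of Theorem 4.1. ∎

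### 4.8 A Worked Example

Place three assets at $-1,0,1$. The root coordinates of $\beta$ solve $t^2+(\beta_3-\beta_1)t-\beta_2=0$. Conversely,

$$\beta=\Big(\tfrac12(1+t_1)(1+t_2),\ -t_1t_2,\ \tfrac12(1-t_1)(1-t_2)\Big).$$

| | Weights | $t_1$ | $t_2$ |
|---|---|---|---|
| LP 1 | $(0.375,\ 0.25,\ 0.375)$ | $-0.5$ | $0.5$ |
| LP 2 | $(0.72,\ 0.16,\ 0.12)$ | $-0.2$ | $0.8$ |
| LP 3 | $(0.16,\ 0.48,\ 0.36)$ | $-0.8$ | $0.6$ |
| Outcome | $(0.4,\ 0.3,\ 0.3)$ | $-0.5$ | $0.6$ |

LP 1 decides the first root and LP 3 the second. No LP can improve the outcome by reporting other weights.

## 5 The Impossibility on the Other Constant-Elasticity Families

**Theorem 5.1.** *Let $n\ge3$, let $m\ge3$ be odd, and let $\gamma<1$ with $\gamma\ne0$. With the preferences of Section 2.1, there is no admissible rule on $\mathcal F_\gamma$.*

*Proof.* Here $r>0$ and $r\ne1$. By Proposition 4.2, it suffices to show that there is no web. Suppose there is one, and let $H$ be one of its walls, with covector $c$. Identify points of $\Delta$ with positive rays, and put

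$$\Lambda=\{\beta\in\mathbb R^n_{>0}:c\cdot\beta=0\},\qquad Q(\beta)=\sum_ic_i^2\beta_i^{2-r},\qquad\Psi(\beta)=Q(\beta)\,\|\beta\|_r^{\,r-1}.$$

We show that $\Psi$ must be linear on $\Lambda$, and then that it is not.

*Step 1: linearity.* The normal line to $H$ at any of its points is the intersection of the other $n-2$ walls through that point. Those walls belong to the frame all along the line. Hence any wall of the web that crosses this line is orthogonal to it.

Moving toward $H$ along one normal line gives walls $H_j\ne H$ of the web that converge to $H$. Write their covectors as $c+\varepsilon_jb_j$, where $\varepsilon_j\to0^+$, $|b_j|=1$ and $b_j\cdot c=0$. Pass to a subsequence with $b_j\to b$. Then $b\notin\mathbb Rc$.

Fix $\beta\in\Lambda$. For large $j$, the normal line (4) at $\beta$ crosses $H_j$ at a point $\beta^{(j)}=\beta+s_j\beta^{2-r}c$, where

$$s_j/\varepsilon_j\to-(b\cdot\beta)/Q(\beta).$$

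By (4), orthogonality at that point means

$$(\beta^{(j)})^{2-r}(c+\varepsilon_jb_j)\in\operatorname{span}(\beta,\ \beta^{2-r}c).$$

Divide componentwise by $\beta^{2-r}$, subtract $c$, divide by $\varepsilon_j$, and let $j\to\infty$. For some reals $\mu,\nu$ we obtain

$$b-(2-r)\,\frac{b\cdot\beta}{Q(\beta)}\,\beta^{1-r}c^2=\mu\beta^{r-1}+\nu c.$$

Taking the dot product with $\beta$ gives $\mu=(r-1)(b\cdot\beta)/\sum_i\beta_i^r$. The identity thus becomes

$$b=(b\cdot\beta)\,\nabla\log\Psi(\beta)+\nu c.$$

Since $b\notin\mathbb Rc$, the number $b\cdot\beta$ is never zero on $\Lambda$. Moreover $\log\Psi-\log|b\cdot\beta|$ has zero derivative along $\Lambda$. So $\Psi$ is a constant multiple of $b\cdot\beta$ there.

*Step 2: nonlinearity.* If $r=2$, then $\Psi$ is a multiple of the Euclidean norm. This is not linear on a cone of dimension $n-1\ge2$.

Assume now that $r\notin\{1,2\}$. Fix $\eta\in\Lambda$. For any $\beta^0$ in the closure of $\Lambda$, Step 1 makes $\chi(\tau)=\Psi(\beta^0+\tau\eta)$ an affine function of $\tau>0$.

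Suppose that $c$ has exactly two nonzero entries. Let $\beta^0$ be the indicator of the remaining assets, which is nonzero because $n\ge3$. As $\tau\to0$, the function $\chi(\tau)$ is asymptotic to a positive multiple of $\tau^{2-r}$. This is impossible for an affine function.

Otherwise some sign occurs at least twice in $c$. Choose an index $i$ with that sign, and choose $\beta^0$ with $c\cdot\beta^0=0$, with $\beta^0_i=0$, and with all other entries positive. Then

$$\chi(\tau)=\big(Q_0(\tau)+\kappa\tau^{2-r}\big)\big(N_0(\tau)+\kappa'\tau^r\big)^{(r-1)/r},$$

where $\kappa,\kappa'>0$, and $Q_0,N_0$ are smooth and positive near zero. If $r>2$, then $\chi$ is unbounded near zero. If $1<r<2$, then $\chi(\tau)-\chi(0)$ has exact order $\tau^{2-r}$. If $r<1$, it has exact order $\tau^r$. In no case is $\chi$ affine. ∎

## 6 Practical Implications

A designer who accepts the four axioms must use the weighted-product family, among those considered here, once there are three assets. Her only remaining choice is a labeled tree. A binary tree amounts to a pool built from nested two-asset pools, with a median vote on each weight. A tree with a single internal node treats all assets at once and has $n-2$ free parameters. The next corollary shows what no choice of tree can achieve.

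**Corollary 6.1.** *Let $M$ be admissible on $\mathcal F_0$. If $n\ge3$, then $M$ does not commute with all permutations of the assets. If $n\ge4$, then $M$ is not Pareto efficient.*

*Proof.* If $M$ commuted with all permutations, its tree would be invariant up to equivalence. All children of the root would then be leaves, and every permutation of their labels would be induced by an affine map. But affine maps preserve or reverse order.

For $n\ge4$, take unit normals $e_1,e_2,e_3$ of three walls through a point $z$. Let the three blocs report $z+\varepsilon e_1$, $z+\varepsilon e_2$ and $z+\varepsilon e_3$. The outcome is $z$. By (2), every LP gains from a small move in the direction $e_1+e_2+e_3$. ∎

**Remark 6.2 (Unequal Deposits).** For any number of LPs and any fixed deposits, one may take the lower deposit-weighted median of each root. An LP cannot move a weighted median toward her own root by changing the reports attached to her stake. By Lemma 2.3(c), this rule is strategy-proof, even if she divides her deposit among several accounts.

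## 7 The Transferred Classification for Opinion Pools

As in Feys (2026), read $\Delta$ as the set of forecasts on $n$ outcomes. An expert with belief $\beta$ who judges a forecast by its expected logarithmic score has exactly the preferences of $\mathcal F_0$. A pool is *externally Bayesian* if it commutes with every update $p\mapsto\lambda p/(\lambda\cdot p)$, where $\lambda\in\mathbb R^n_{>0}$.

**Theorem 7.1.** *Let an odd number $m\ge3$ of experts judge forecasts by the logarithmic score. The continuous, anonymous, strategy-proof pools that satisfy the majority principle are the root medians. For $n\ge3$, none of them is externally Bayesian.*

*Proof.* The first claim is Theorem 4.1. Updates send walls to walls, and the rule determines its walls by Section 4.7. So the walls of an externally Bayesian root median would be permuted by every update.

A covector at the root of the tree has no zero entry. Updates carry it to every covector with the same signs. For $n\ge3$, infinitely many of the resulting walls pass through any given point, whereas a frame has only $n-1$. ∎

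**Remark 7.2.** The choice of loss matters here. For odd $m$, consider the coordinatewise median in an orthonormal basis of centered log-ratio coordinates. It is continuous, anonymous, unanimous and strategy-proof for the Aitchison distance. It is also externally Bayesian, because updates are translations in those coordinates. The pooling impossibility in Section 9 of Feys (2026) therefore needs a further hypothesis, such as his pairwise independence axiom.

## 8 Discussion

### 8.1 Scope and Bounds

The model concerns a single choice of pool at given prices and capital. It omits fees, beliefs about future prices, and the arbitrage created by changing the weights of a live pool. Within the model, the four axioms leave exactly the root medians on the weighted-product family. With three or more assets, they leave no rule on the other constant-elasticity families.

### 8.2 Open Questions

**(Q1) Unanimity in place of majority.** By Lemma 2.3(c), one may add Moulin's phantom voters to each root coordinate and keep strategy-proofness. For $m\ge3$, does this give every continuous, anonymous, unanimous, strategy-proof rule on $\mathcal F_0$?

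**(Q2) Other scores.** Proposition 4.2 gives a necessary condition for every score. Which scores carry a web, and for which webs does the median of points in the simplex always remain in the simplex?

**(Q3) The choice of tree.** Given a distribution of LP peaks, which labeled tree minimizes the expected loss?
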